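\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{{\bf E}}
\newcommand{\R}{{\bf R}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Transportation Distance to the Gaussian Law\\ for Sums of Associated Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a sum of square integrable associated random variables, we bound the transportation distance to the Gaussian law for all convex costs at once. The bound has an absolute constant and depends only on the two-dimensional marginals. It requires no stationarity, no structure on the index set and no doubling condition on the cost. As an application, we obtain rates in the CLT for stationary associated sequences and fields, in all Wasserstein distances and for costs of exponential growth, and we show that their exponents are best possible.
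\end{abstract}

\section{Introduction}

Let $C:[0,+\infty)\to[0,+\infty)$ be a cost, that is, a continuous non-decreasing function with $C(0)=0$, and let $c(x,y)=C(|x-y|)$. Two laws $\mu$ and $\nu$ on $\R$ are at transportation distance
$$T_c(\mu,\nu)=\inf \E C(|X-Y|),$$
where $(X,Y)$ runs through their couplings. The cost $C(x)=x^p$, $p\ge1$, gives the $p$-th power of the Wasserstein distance $W_p$. Major \cite{Maj} showed that if $C$ is convex and the means are finite, then the infimum is attained by the quantile coupling, in which $X$ and $Y$ are non-decreasing functions of one uniform variable.

Let $\mu_n$ be the law of a normalized partial sum and let $\gamma$ be the standard Gaussian law. Ekisheva and Houdr\'e \cite{EH} studied the costs, and the conditions of dependence, for which $T_c(\mu_n,\gamma)\to0$. They considered independent, strongly mixing and associated sequences. Their approach, through uniform integrability, gives no rate. One of their aims was to reach costs that violate the doubling condition
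\begin{equation}\label{doub}
C(2x)\le\lambda C(x),\qquad x\ge0.
\end{equation}
However, their hypothesis for costs of superpolynomial growth, $\sum_kk^k\E X_1^{2k}<\infty$, holds only when $X_1=0$.

The independent case is by now well understood. If $S$ is a sum of independent centered variables $X_i$ and $\sigma^2=\E S^2$, then the quantile coupling of $S$ with $Z\sim\gamma$ satisfies
\begin{equation}\label{RB}
\|S-\sigma Z\|_p\le K_p\Big(\sigma^{-2}\sum_i\E|X_i|^{p+2}\Big)^{1/p}.
\end{equation}
This is due to Rio \cite{Rio} for $1<p\le2$ and to Bobkov \cite{Bob} for $p>2$. Bounds for exponential costs go back to the quantile inequalities of Koml\'os, Major and Tusn\'ady \cite{KMT}. Under mixing and related conditions, the rate $n^{-1/2}$ was obtained in $W_2$ by Dedecker, Merlev\`ede and Rio \cite{DMR} and by Hafouta and Lepp\"anen \cite{HL}, and in $W_p$ by Liu and Austern \cite{LA}. Very recently, Jirak \cite{Jir} proved it in $W_p$, under sharp conditions, for weakly dependent functions of an i.i.d.\ sequence.

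Less is known for associated variables. Here the natural hypotheses bear on covariances only, and even their exponential decay does not imply strong mixing. Newman \cite{New} proved the CLT for stationary fields with summable covariances, and Cox and Grimmett \cite{CG} gave a non-stationary version. Consider a sum of $V$ terms of a field on ${\bf Z}^d$ with exponentially decaying covariances. Birkel \cite{B2} (for $d=1$) and Bulinski \cite{Bul} obtained the rate $V^{-1/2}\log^dV$ in the Kolmogorov distance. Goldstein and Wiroonsri \cite{GW} obtained the rate $V^{-1/(2d+2)}$ in $W_1$ for bounded fields. We know of no published bound of the optimal order, under covariance conditions, in $W_p$ with $p>1$ or for any larger cost.

We treat all convex costs and all square integrable associated vectors by a single inequality. From the two-dimensional marginals we build a positive random variable $R$, whose tail generalizes both the Lindeberg ratio and the Cox--Grimmett coefficient. Theorem 2 states that, for every convex cost,
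$$\E C(|S-\sigma Z|)\le \E C\big(K(R_1+\dots+R_N)\big),$$
where the $R_i$ are independent copies of $R$, $N$ is geometric and $K$ is an absolute constant. This contains the theorems of Lindeberg and of Newman, as well as (\ref{RB}). For stationary fields it determines the exponent of the rate in $W_p$ under polynomial conditions on moments and covariances, and the admissible growth of the cost under exponential ones (Theorems 3--5).

The proof starts from classical tools: Newman's covariance inequality \cite{New}, Stein's method with the telescoping over growing neighborhoods of Stein \cite{St} and Tikhomirov \cite{Tik}, and Lundberg's bound for geometric sums (see \cite{AA}). Newman's inequality involves the supremum of a derivative over the whole line, which is too crude for large costs. Our first step is a recursion that replaces this supremum by the expectation of a local one (Theorem 1). The second step turns the resulting inequality into a coupling (Lemma 2), with no Edgeworth expansion and no matching of cumulants.

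\section{Normal Approximation in Transportation Distance}

Random variables $X_1,\dots,X_n$ are associated \cite{EPW} if any two coordinatewise non-decreasing, square integrable functions of them have non-negative covariance. Independent variables are associated, and the property is preserved by non-decreasing maps and by weak limits. Throughout this section $X_1,\dots,X_n$ are associated and square integrable,
$$S=\sum_{i=1}^n(X_i-\E X_i),\qquad \sigma^2=\E S^2>0,$$
and $K$ denotes absolute constants, not always the same.

Let $\mathcal E=\{1,\dots,n\}\times\R$, with the product of the counting and Lebesgue measures, written $da$ or $|\cdot|$. For $a=(i,x)$ put $\xi_a=\one_{\{X_i>x\}}$, and let $h(a,b)=\Cov(\xi_a,\xi_b)\ge0$. As in Hoeffding's covariance identity,
$$S=\int_{\mathcal E}(\xi_a-\E\xi_a)\,da,\qquad \sigma^2=\iint h(a,b)\,da\,db .$$
By a \emph{graph} we mean a symmetric Borel set $G\subset\mathcal E\times\mathcal E$. Its sections are $G(a)=\{b:(a,b)\in G\}$, and its degree is $\sup_a|G(a)|$. Define
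\begin{equation}\label{defU}
U(r)=\inf\Big\{\iint_{G^c}h(a,b)\,da\,db:\ G\text{ is a graph of degree at most }r\Big\}.
\end{equation}
Thus $U(r)$ is the part of the variance that no graph of degree $r$ can account for. The function $U$ is non-increasing. Since $h(a,b)\le\min(\E\xi_a,1-\E\xi_a)$, we have $\sigma^2-r\sum_i\E|X_i|\le U(r)\le\sigma^2$. Hence there is a random variable $R>0$ such that, at every point of continuity of $U$,
\begin{equation}\label{defR}
P(R>r)=\frac{U(r)}{\sigma^2+r^2}.
\end{equation}
Note that $\E R\le\pi\sigma/2$, and that multiplying all the $X_i$ by a positive number multiplies $R$ by that number.

\begin{remark}
Any choice of graph gives an upper bound on $U$. Suppose that each $X_i$ takes its values in an interval of length $B$. If $\Gamma$ is a symmetric relation on $\{1,\dots,n\}$ in which each index is related to at most $k$ indices, then
$$U(Bk)\le\sum_{(i,j)\notin\Gamma}\Cov(X_i,X_j).$$
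For bounded variables, therefore, the results below need only the covariance matrix.
\end{remark}

For a function $\psi\ge0$ on $\R$, write $\psi^{[r]}(x)=\sup_{|y|\le r}\psi(x+y)$. Our first result says that $S$ satisfies Stein's identity up to a local error.

\begin{theorem}
Let $f$ have a bounded Lipschitz derivative, and let $\psi$ be a bounded continuous function with $|f''|\le\psi$ a.e. Then, for every $r_*>0$,
\begin{equation}\label{stein}
\begin{aligned}
\big|\E Sf(S)-\sigma^2\E f'(S)\big|\le{}&120\int_0^{r_*}U(r)\,\E\psi^{[144r]}(S)\,dr\\
&+36\,U(r_*)\big(\|f'\|_\infty+r_*\|\psi\|_\infty\big).
\end{aligned}
\end{equation}
\end{theorem}

We now come to the main result. Let $N,R_1,R_2,\dots$ be independent, with $P(N=k)=2^{-k}$ for $k\ge1$ and with each $R_i$ distributed as $R$. Set
$$\widehat R=R_1+\dots+R_N.$$

\begin{theorem}
There is an absolute constant $K$ with the following property. Let $X_1,\dots,X_n$ be associated and square integrable, and let $Z\sim\gamma$ be quantile coupled with $S$. Then, for every convex cost $C$,
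\begin{equation}\label{main}
T_c\big(\mathcal L(S),\mathcal L(\sigma Z)\big)=\E C(|S-\sigma Z|)\le\E C(K\widehat R).
\end{equation}
\end{theorem}

For the usual costs the geometric sum can be removed.

\begin{corollary}
In the setting of Theorem $2$, let $\Delta=|S-\sigma Z|$.

{\rm(i)} If $C$ is convex and satisfies $(\ref{doub})$, then $\E C(\Delta)\le K_\lambda\E C(R)$, where $K_\lambda$ depends only on $\lambda$.

{\rm(ii)} For every $p\ge1$, $\|\Delta\|_p\le Kp\|R\|_p$.

{\rm(iii)} If $0<\beta\le1$ and $\E\exp((R/D)^\beta)\le3/2$, then $\E\exp((\Delta/KD)^\beta)\le3+e^{1/\beta}$.
\end{corollary}

The case $p=1$ already gives a Lindeberg condition for associated triangular arrays.

\begin{corollary}
Consider a sequence of square integrable associated vectors, with corresponding $S_n$, $\sigma_n$ and $U_n$. If $U_n(x\sigma_n)/\sigma_n^2\to0$ for every $x>0$, then $W_2(\mathcal L(S_n/\sigma_n),\gamma)\to0$.
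\end{corollary}

Theorem 2 needs both the association and the random number of summands, as the next example shows.

\begin{example}
Let $\epsilon_i,\epsilon_j'$, $1\le i,j\le n$, be independent symmetric signs. The products $\epsilon_i\epsilon_j'$ are pairwise independent, so that (\ref{defR}) gives $R\le2$. Yet their normalized sum converges in law to a product of two independent Gaussian variables.

For $S=\epsilon_1+\dots+\epsilon_n$ we again have $R\le2$. As $|S|\le n$, every coupling satisfies
$$P(|S-\sqrt nZ|\ge n)\ge P(|Z|\ge2\sqrt n)\ge e^{-Kn}.$$
So $\widehat R$ cannot be replaced in (\ref{main}) by $R$, and its exponential tail is of the right order.
\end{example}

\section{Applications to Rates in the Central Limit Theorem}

To apply Theorem 2 we only have to choose graphs in (\ref{defU}). We do this first for independent summands, and then for stationary associated sequences and fields.

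\subsection{Independent sequences}

Let the $X_i$ be independent and centered, and write $x^{(M)}=\max(-M,\min(x,M))$. Join $(i,x)$ to $(i,y)$ when $|x|,|y|\le r/2$. This gives
$$U(r)\le\sum_i\big(\operatorname{Var}X_i-\operatorname{Var}X_i^{(r/2)}\big)\le2\sum_i\E X_i^2\one_{\{|X_i|>r/2\}}.$$
Corollary 2 thus contains Lindeberg's theorem, and Corollary 1(ii) gives (\ref{RB}) with $K_p=Kp$. For identically distributed summands and a convex cost satisfying (\ref{doub}), $\E C(|S-\sigma Z|)$ stays bounded in $n$ whenever $\E X_1^2C(|X_1|)<\infty$. For power costs and i.i.d.\ summands a further logarithm can be gained (see \cite{Jir}); Theorem 2 does not recover this refinement.

\subsection{Associated sequences and fields: polynomial costs}

Let $(X_j)_{j\in{\bf Z}^d}$ be a stationary associated field with $\E X_0=0$ and $\E X_0^2>0$; sequences are the case $d=1$. With $|j|=\max_i|j_i|$, the Cox--Grimmett coefficient is
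$$u(\ell)=\sum_{|j|\ge\ell}\Cov(X_0,X_j),$$
and we assume that $u(0)<\infty$. Let $S_n$ be the sum over the box $\{1,\dots,n\}^d$, which has $V=n^d$ points. Let $\sigma_n^2=\E S_n^2$, and let $\mu_n$ be the law of $S_n/\sigma_n$. Then $V\E X_0^2\le\sigma_n^2\le Vu(0)$.

For an integer $\ell\ge1$ and $M>0$, join $(i,x)$ to $(j,y)$ when $|i-j|<\ell$ and $|x|,|y|\le M$. For fixed $i$ and $j$, the integral of $h$ over $\{|x|>M\}$ is
$$\Cov(X_i-X_i^{(M)},X_j)\le\E|X_j|(|X_i|-M)_+\le2\,\E X_0^2\one_{\{|X_0|>M\}}.$$
Consequently,
\begin{equation}\label{Ufield}
U(2^{d+1}M\ell^d)\le V\Big(u(\ell)\one_{\{\ell<n\}}+2^{d+2}\ell^d\,\E X_0^2\one_{\{|X_0|>M\}}\Big).
\end{equation}
Together with Corollary 2, this gives Newman's CLT for $S_n$. Rates follow under polynomial conditions. Given $2<q\le\infty$, $1\le p<q$ and $\theta>0$, put
\begin{equation}\label{kappa}
\tau=\frac{\theta(q-2)}{\theta+q-1},\qquad
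\kappa=\min\Big\{\frac12,\ \frac{\tau}{2p},\ \frac{2\theta(q-p)-q(p-2)}{2p(q-2)}\Big\}.
\end{equation}
For $q=\infty$ these expressions are understood as limits, so that $\tau=\theta$.

\begin{theorem}
{\rm(i)} Let $\|X_0\|_q<\infty$ and $u(\ell)=O(\ell^{-d\theta})$. Then
$$W_p(\mu_n,\gamma)=O(V^{-\kappa}),$$
with an additional factor $(\log V)^{1/p}$ if $\tau=p$ or $\tau=p-2$.

{\rm(ii)} If $X_0$ is bounded and $\sum_j|j|^{dp}\Cov(X_0,X_j)<\infty$, then $W_p(\mu_n,\gamma)=O(V^{-1/2})$.
\end{theorem}

In particular, the rate $V^{-1/2}$ of the independent case holds when $q>p+2$ and $\theta>p(q-1)/(q-p-2)$. At the other end, for $p>2$, we have $\kappa>0$ exactly when $\theta>q(p-2)/(2(q-p))$. This threshold is the exponent in Birkel's moment inequality \cite{B1}, on which Theorem 5(i) of \cite{EH} rests.

\subsection{Associated sequences and fields: exponential costs}

Let $0<\alpha\le\infty$ and $\theta>0$. Assume that, for some $b>0$,
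\begin{equation}\label{expc}
P(|X_0|>x)=O(e^{-bx^\alpha}),\qquad u(\ell)=O(e^{-b\ell^{d\theta}}),
\end{equation}
where $\alpha=\infty$ means that $X_0$ is bounded. Define $\beta$ and $\zeta$ by
$$\frac1\beta=\frac1\alpha+\frac1\theta,\qquad\frac1\zeta=\frac1\alpha+\frac1{2\theta}.$$

\begin{theorem}
Let $(\ref{expc})$ hold with $\beta\le1$. Then there is $a>0$ such that:

{\rm(i)} under the quantile coupling, $\sup_n\E\exp(a|S_n-\sigma_nZ|^\beta)<\infty$;

{\rm(ii)} $T_c(\mu_n,\gamma)\to0$ for every cost, convex or not, with $C(x)=O(\exp(ax^\zeta))$ at infinity.
\end{theorem}

For bounded fields with exponentially decaying covariances, $\beta=1/d$ and $\zeta=2/d$. This case covers the Ising magnetization and the infinite percolation cluster studied in \cite{GW}. For them the rate $V^{-1/(2d+2)}$ in $W_1$ becomes $V^{-1/2}$ in every $W_p$. When $d=1$, part (ii) reaches costs of Gaussian growth, the class aimed at in \cite{EH}.

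None of these exponents can be improved.

\begin{theorem}
{\rm(i)} For all $d$ and all $p,q,\theta$ as in $(\ref{kappa})$, some field satisfying the hypotheses of Theorem $3${\rm(i)} has $\limsup_nV^{\kappa'}W_p(\mu_n,\gamma)=\infty$ for every $\kappa'>\kappa$.

{\rm(ii)} For all $d$ and all $\alpha,\theta$ with $\beta\le1$, there is a field satisfying $(\ref{expc})$ for which, whatever $a>0$, Theorem $4${\rm(i)} fails with any $\beta'>\beta$ in place of $\beta$, and Theorem $4${\rm(ii)} fails with any $\zeta'>\zeta$ in place of $\zeta$.
\end{theorem}

\section{Proofs}

\begin{proof}[{\bf Proof of Theorem 1.}]
We may assume that $f$ is twice continuously differentiable: mollify $f$ at scale $\epsilon$, replace $\psi$ by $\psi^{[\epsilon]}$, and let $\epsilon\to0$.

For square integrable functions of $X=(X_1,\dots,X_n)$, write $D\ll H$ if $H+D$ and $H-D$ are non-decreasing. Newman's inequality \cite{New} states that
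\begin{equation}\label{newman}
D\ll H,\ \ D'\ll H'\quad\Longrightarrow\quad|\Cov(D,D')|\le\Cov(H,H').
\end{equation}
It follows by adding the inequalities $\Cov(H+D,H'\pm D')\ge0$ and $\Cov(H-D,H'\mp D')\ge0$.

For a Borel set $A\subset\mathcal E$, let $S_A=\int_A(\xi_a-\E\xi_a)\,da$. This is a non-decreasing function of $X$, and $|S_A-S_{A'}|\le|A\triangle A'|$. The bound $\int|\xi_a-\E\xi_a|\,da\le\sum_i(|X_i|+\E|X_i|)$ justifies the uses of Fubini's theorem below.

We shall check the relation $\ll$ by differentiation. Our formulas in $\xi=(\xi_a)$, and the bound on $|S_A-S_{A'}|$, remain valid on the segment joining two values of $\xi$. Increasing $X$ adds to $\xi$ an integrable function $\eta\ge0$, and the derivative of a functional $D$ along this segment has the form $\int\partial_eD\,\eta_e\,de$. For instance, $\partial_ef(S_A)=f'(S_A)\one_A(e)$. Thus $D\ll H$ as soon as $|\partial_eD|\le\partial_eH$ for all $e\in\mathcal E$.

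\smallskip
\noindent\emph{Scales.} Fix an integer $k\ge1$ and set $r_j=8^{j-k}r_*$ for $0\le j\le k$. Let $G_0=\emptyset$, and for $j\ge1$ let $G_j$ be any graph of degree at most $r_j$. Put
$$U_j=\iint_{G_j^c}h,\qquad\Psi_j=\E\psi^{[72r_j]}(S),\qquad F_j(x)=\int_0^x\psi^{[16r_j]}(y)\,dy.$$
Call $A$ \emph{$j$-admissible for $a$} if $A^c=G_j(a)\cup Q$ for some Borel set $Q$ with $|Q|\le2r_j$. In that case $|A^c|\le3r_j$. Define
$$\chi_j(a)=\sup\big\{\Cov(\xi_a,F_j(S_A)):\ A\text{ is $j$-admissible for }a\big\},\qquad\bar\chi_j=\int\chi_j(a)\,da .$$
The covariance is non-negative. It is continuous in $Q$ for the separable pseudometric $|Q\triangle Q'|$, so $\chi_j$ is measurable. Since $F_j(S_A)\ll\|\psi\|_\infty S_A$,
\begin{equation}\label{crude}
\bar\chi_j\le\|\psi\|_\infty U_j .
\end{equation}

Now fix $j<k$, a point $a$, and a set $A$ that is $j$-admissible for $a$. Write $m=r_{j+1}=8r_j$, so that $F_j'=\psi^{[2m]}$ and $F_{j+1}'=\psi^{[16m]}$. Let
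$$I=A\cap G_{j+1}(a),\qquad B=A\setminus I,\qquad B_b=B\setminus G_{j+1}(b)\quad(b\in I).$$
Then $|I|\le m$ and $|A\setminus B_b|\le2m$. As $3r_j+m\le2m$, the set $B$ is $(j+1)$-admissible for $a$, and $B_b$ is $(j+1)$-admissible for both $a$ and $b$. We claim that every $C^1$ function $v$ with $|v'|\le F_{j+1}'$ satisfies
\begin{equation}\label{pair}
\big|\Cov(\xi_a,\xi_bv(S_{B_b}))-h(a,b)\,\E v(S_{B_b})\big|\le\chi_{j+1}(a)+\chi_{j+1}(b).
\end{equation}
Indeed, the left side equals $|\Cov((\xi_a-\E\xi_a)\xi_b,v(S_{B_b}))|$. Moreover $(\xi_a-\E\xi_a)\xi_b\ll\xi_a+\xi_b$ and $v(S_{B_b})\ll F_{j+1}(S_{B_b})$, so (\ref{newman}) applies.

\smallskip
\noindent\emph{The recursion.} Take $v(x)=\int_0^m\psi^{[5m]}(x+y)\,dy$. Then
$$m\psi^{[4m]}\le v\le m\psi^{[6m]},\qquad|v'|\le\psi^{[6m]}\le F_{j+1}'.$$
Consider
$$H=F_{j+1}(S_B)+\frac1m\int_I\big(\xi_bv(S_{B_b})+F_{j+1}(S_{B_b})\big)\,db .$$
For $e\in I$,
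$$\partial_eH=v(S_{B_e})/m\ge\psi^{[4m]}(S_{B_e})\ge F_j'(S_A).$$
For $e\in B$, the integral contributes a non-negative amount to $\partial_eH$, because $\xi_bv'+F_{j+1}'\ge0$. Hence $\partial_eH\ge F_{j+1}'(S_B)\ge F_j'(S_A)$. For $e\notin A$ both derivatives vanish. Therefore $F_j(S_A)\ll H$, and $\Cov(\xi_a,F_j(S_A))\le\Cov(\xi_a,H)$.

We bound the last covariance by (\ref{pair}). Since $|B_b^c|\le3m$, we have $\E v(S_{B_b})\le m\Psi_j$. Taking the supremum over $A$, we get
$$\chi_j(a)\le3\chi_{j+1}(a)+\frac1m\int_{G_{j+1}(a)}\chi_{j+1}(b)\,db+\Psi_j\int_{G_j(a)^c}h(a,b)\,db .$$
The graph $G_{j+1}$ is symmetric and of degree at most $m$, so integration in $a$ gives $\bar\chi_j\le4\bar\chi_{j+1}+\Psi_jU_j$. Equivalently,
$$r_j\bar\chi_j\le\tfrac12r_{j+1}\bar\chi_{j+1}+r_j\Psi_jU_j.$$
Summing over $j<k$ and using (\ref{crude}), we obtain
\begin{equation}\label{rec}
\sum_{j=0}^kr_j\bar\chi_j\le2\sum_{j<k}r_j\Psi_jU_j+2r_*\|\psi\|_\infty U_k .
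\end{equation}

\smallskip
\noindent\emph{Telescoping.} For given $a$, the set $A_j=(G_0(a)\cup\dots\cup G_j(a))^c$ is $j$-admissible for $a$, and $A_0=\mathcal E$. Use the notation above with $A=A_j$, so that $B=A_{j+1}$. Let
$$D=f(S_A)-f(S_B)-\int_I\xi_bf'(S_{B_b})\,db .$$
For $e\in I$ we have $\partial_eD=f'(S_A)-f'(S_{B_e})$, while for $e\in B$
$$\partial_eD=f'(S_A)-f'(S_B)-\int_I\xi_bf''(S_{B_b})\one_{B_b}(e)\,db .$$
In both cases $|\partial_eD|\le2m\psi^{[2m]}(S_A)$. Thus $D\ll2mF_j(S_A)$, and $|\Cov(\xi_a,D)|\le2m\chi_j(a)$. Next apply (\ref{pair}) with $v=f'$, and note that $|\E f'(S_{B_b})-\E f'(S)|\le3m\Psi_j$. This gives
\begin{align*}
\Big|\Cov\big(\xi_a,f(S_{A_j})&-f(S_{A_{j+1}})\big)-\E f'(S)\int_{A_j\setminus A_{j+1}}h(a,b)\,db\Big|\\
&\le2m\chi_j(a)+\int_I\big(\chi_{j+1}(a)+\chi_{j+1}(b)+3m\Psi_jh(a,b)\big)\,db .
\end{align*}
The integral in $a$ of the right side is at most $16r_j\bar\chi_j+2r_{j+1}\bar\chi_{j+1}+24r_j\Psi_jU_j$. At the last scale, (\ref{newman}) gives directly
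$$\Big|\Cov(\xi_a,f(S_{A_k}))-\E f'(S)\int_{A_k}h(a,b)\,db\Big|\le2\|f'\|_\infty\int_{G_k(a)^c}h(a,b)\,db .$$
Add these inequalities, integrate in $a$ and use (\ref{rec}). The result is
$$|\E Sf(S)-\sigma^2\E f'(S)|\le60\sum_{j<k}r_j\Psi_jU_j+U_k\big(36r_*\|\psi\|_\infty+2\|f'\|_\infty\big).$$
The graphs were arbitrary, so $U_j$ may be replaced by $U(r_j)$ for $j\ge1$. By monotonicity,
$$r_j\Psi_jU(r_j)\le2\int_{r_j/2}^{r_j}U(r)\,\E\psi^{[144r]}(S)\,dr,$$
and these intervals are disjoint. Finally, the term $j=0$ is at most $r_0\|\psi\|_\infty\sigma^2$, which tends to $0$ as $k\to\infty$. This proves (\ref{stein}).
\end{proof}

The proof of Theorem 2 uses two lemmas. The first collects estimates on the solution of Stein's equation, whose explicit form is classical (see \cite{CGS}, Chapter 2). Let $\varphi$ and $\Phi$ be the density and the distribution function of $\gamma$, and let $\bar\Phi=1-\Phi$. For $k=0,1,2$ and bounded Borel $g$, set
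$$J_k(x)=\int_0^\infty y^ke^{-xy-y^2/2}\,dy,\qquad P_kg(x)=J_k(x)\int_{-\infty}^xg\Phi+J_k(-x)\int_x^\infty g\bar\Phi .$$
We have $J_0=\bar\Phi/\varphi$, $J_1=-J_0'=1-xJ_0$ and $J_2=-J_1'$, as well as
$$\int_x^\infty\bar\Phi=\varphi(x)J_1(x),\qquad\int_x^\infty(z-x)\bar\Phi(z)\,dz=\tfrac12\varphi(x)J_2(x).$$
For $x\ge0$, up to absolute constants,
\begin{equation}\label{mills}
J_k(x)\asymp(1+x)^{-k-1},\qquad J_k(-x)\asymp(1+x)^ke^{x^2/2}.
\end{equation}
Let $0\le g\le1$ and $f=P_0g\ge0$. Differentiation gives
\begin{equation}\label{sol}
xf(x)-f'(x)=\int g(z)\big(\one_{\{x>z\}}-\bar\Phi(z)\big)\,dz,\quad|f'|\le P_1g,\quad f''=P_2g-g\ \text{ a.e.}
\end{equation}
In particular $P_01=P_21=1$, so that $f\le1$ and $|f''|\le1$.

\begin{lemma}
There is an absolute constant $K_0\ge1$ such that the following holds for $0\le g\le1$, $f=P_0g$, $\Lambda\ge1$ and $k=1,2$.

{\rm(a)} If $g=0$ outside $[-\Lambda,\Lambda]$, then $P_kg\le K_0\Lambda^kf$.

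{\rm(b)} If $g=0$ on $[-\Lambda,\Lambda]$, then $P_kg(x)\le K_0e^{-\Lambda(\Lambda-|x|)/2}$ for $|x|\le\Lambda$.

{\rm(c)} Let $g$ be $1/\delta$-Lipschitz and, in case $\delta\ge1$, let $g=0$ on $[-\delta,\delta]$. Then
$$(1+\delta)\|f'\|_\infty+(1+\delta)^2\|f''\|_\infty\le K_0.$$
\end{lemma}

\begin{proof}
(a) The first integral in $P_kg(x)$ vanishes unless $x\ge-\Lambda$, and there $J_k(x)\le K\Lambda^kJ_0(x)$ by (\ref{mills}). The second term is symmetric.

(b) Both integrals are at most $\varphi(\Lambda)J_1(\Lambda)$. By (\ref{mills}), $P_kg(x)\le Ke^{-(\Lambda^2-x^2)/2}$, and $\Lambda^2-x^2\ge\Lambda(\Lambda-|x|)$.

(c) We have $|f'(x)|\le P_11(x)=2\varphi(x)J_1(x)J_1(-x)\le K/(1+|x|)$ and $|f''|\le1$. This settles the case $\delta<1$. Let $\delta\ge1$. For $|x|\le\delta/2$, use (b) with $\Lambda=\delta$. For $x\ge\delta/2$, the bound on $f'$ has just been given, and since $P_21=1$,
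$$|f''(x)|\le J_2(x)\int_{-\infty}^x\Phi+\frac{J_2(-x)}{\delta}\int_x^\infty(z-x)\bar\Phi(z)\,dz\le\frac K{x^2}+\frac K{\delta x}\le\frac K{\delta^2}.$$
The case $x\le-\delta/2$ is symmetric.
\end{proof}

Call a function $w\ge0$ \emph{$L$-slow} if $w(x+y)\le e^{|y|/L}w(x)$ for all $x,y$. Such functions are continuous, and their sums and translates are $L$-slow. Put $K_1=200K_0$.

\begin{lemma}
Let $\E Y=0$ and $\E Y^2=1$. Let $p\ge1$ and $L>0$ satisfy $K_1L\sqrt p\le1$, and let $\delta=Lp$ and $\varepsilon\ge Le^{-p}$. Assume that
\begin{equation}\label{hyp}
|\E Yf(Y)-\E f'(Y)|\le L\,\E w(Y)+\varepsilon\big((1+\delta)\|f'\|_\infty+(1+\delta)^2\|f''\|_\infty\big)
\end{equation}
whenever $f'$ is bounded and Lipschitz, $w$ is $L$-slow and $|f''|\le w$ a.e. Then the quantile coupling of $Y$ and $Z\sim\gamma$ satisfies $\E(|Y-Z|-K\delta)_+\le K\varepsilon$.
\end{lemma}

\begin{proof}
Set
$$\Lambda=8\sqrt p,\qquad s=K_0L\Lambda^2=64K_0\delta,\qquad b=s+32\delta,\qquad D=\E(|Y-Z|-b)_+.$$
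The choice of $K_1$ ensures that $K_0L\Lambda\le1$, $b\le\Lambda/16$ and $16K_0L\le1/2$. Let $Y'=Y-s$ and $\bar F(z)=P(Y'>z)$. Under the quantile coupling,
\begin{equation}\label{stop}
\E(Y-Z-b)_+=\int\big(\bar F(z+16\delta)-\bar\Phi(z-16\delta)\big)_+\,dz .
\end{equation}
We shall show that this is at most $K\varepsilon+8K_0LD$. Let $\mathcal D$ be the set where the integrand is positive. We may assume that $\mathcal D\ne\emptyset$.

\smallskip
\noindent\emph{The test function.} Define
$$g^*(z)=\frac1{2p}\log\Big(1+\exp\Big(p-\frac{\operatorname{dist}(z,\mathcal D)}{4L}\Big)\Big),\qquad g=\big(g^*-\tfrac12e^{-p}\big)_+ .$$
The derivative of $\log(1+e^y)$ is at most $\min(1,\log(1+e^y))$. Hence $g^*$ is $4L$-slow and $g$ is $1/\delta$-Lipschitz. Also $0\le g\le1$, and $g\ge1/4$ on $\mathcal D$. If $g(z)>0$, then $\operatorname{dist}(z,\mathcal D)<8\delta$, and therefore
\begin{equation}\label{supp}
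\bar F(z+8\delta)>\bar\Phi(z-8\delta).
\end{equation}
When $\delta\ge1$ and $|z|\le\delta$, the left side of (\ref{supp}) is at most $P(Y>7)\le1/49$ and the right side is at least $1/2$. So $g(z)=0$ for such $z$, and Lemma 1(c) applies to $g$.

Let $I=\int g\,(\bar F-\bar\Phi)$. By (\ref{supp}), $\bar F(z)-\bar\Phi(z)\ge P(z<Y'\le z+4L)$ wherever $g(z)>0$. This has two consequences. First, the integrand of $I$ is non-negative, so (\ref{stop}) gives
\begin{equation}\label{I1}
\E(Y-Z-b)_+\le\int_{\mathcal D}(\bar F-\bar\Phi)\le4I.
\end{equation}
Second, since $g^*$ is $4L$-slow,
\begin{equation}\label{I2}
I\ge\E\int_{Y'-4L}^{Y'}g\ge4L(1-e^{-1})\,\E g^*(Y')-2Le^{-p}\ge2L\,\E g^*(Y')-2\varepsilon .
\end{equation}

\smallskip
\noindent\emph{The upper bound on $I$.} Let $f=P_0g$ and $f_1=P_0(g\one_{[-\Lambda,\Lambda]})$, so that $0\le f_1\le f$. Let $v(x)=\min(1,e^{-\Lambda(\Lambda-|x|)/2})$. By (\ref{sol}), Lemma 1(a),(b) and $P_21=1$,
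$$|f''|\le w:=g^*+K_0\Lambda^2f_1+K_0v .$$
Lemma 1(a) also gives $|f_1'|\le K_0\Lambda f_1\le f_1/L$. Hence each of the three terms of $w$ is $L$-slow. Apply (\ref{hyp}) to $f(\cdot-s)$ and $w(\cdot-s)$. By (\ref{sol}), $\E Yf(Y')-\E f'(Y')=I+s\,\E f(Y')$. With Lemma 1(c) we obtain
$$I+s\,\E f(Y')\le L\,\E g^*(Y')+s\,\E f_1(Y')+K_0L\,\E v(Y')+K_0\varepsilon .$$
The terms containing $s$ can be dropped because $f_1\le f$; this was the purpose of the shift. Using (\ref{I2}), we arrive at
\begin{equation}\label{I3}
I\le K\varepsilon+2K_0L\,\E v(Y').
\end{equation}

If $|Y'|\le\Lambda/2$, then $v(Y')\le e^{-16p}$. If $|Y'|>\Lambda/2$, then, as $s\le b\le\Lambda/16$, either $|Z|>2\sqrt p$ or $|Y-Z|-b>\Lambda/8\ge1$. Hence $\E v(Y')\le2e^{-p}+D$. Now (\ref{I1}) and (\ref{I3}) give
$$\E(Y-Z-b)_+\le K\varepsilon+8K_0LD .$$
The hypothesis (\ref{hyp}) also holds for $-Y$, so the same bound holds for $\E(Z-Y-b)_+$. Adding the two bounds yields $D\le K\varepsilon+D/2$. Since $D$ is finite, the lemma follows.
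\end{proof}

\begin{proof}[{\bf Proof of Theorem 2.}]
Every convex cost is a mixture, with a positive measure, of the functions $(x-t)_+$, $t\ge0$. It is therefore enough to prove that
\begin{equation}\label{goal}
\E(|S-\sigma Z|-Kt)_+\le K\,\E(\widehat R-t)_+,\qquad t>0;
\end{equation}
the two constants may be taken equal, and $t=0$ follows by monotone convergence. By Major's theorem the quantile coupling minimizes the left side for every $t$. So we may fix $t$ and use a coupling that depends on it. Put $\varepsilon_0=\E(\widehat R-t)_+<\infty$.

\smallskip
\noindent\emph{The geometric sum.} Let $R'=\min(R,t)$, and define $\rho>0$ by $\E e^{\rho R'}=2$. Then $\rho t\ge\log2$, and
\begin{equation}\label{split}
\int_0^te^{\rho r}P(R>r)\,dr=\frac1\rho,\qquad\int_t^\infty P(R>r)\,dr\le\varepsilon_0 .
\end{equation}
We need Lundberg's lower bound, and recall its proof. For $x\ge-t$, let
$$\eta(x)=P\Big(\sum_{i<N}\min(R_i,t)>x\Big)-e^{-\rho(x+t)}.$$
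This function is bounded, it is non-negative on $[-t,0)$, and $\eta(x)=\frac12\E\eta(x-R')$ for $x\ge0$. Thus $\inf\eta\ge\min(0,\frac12\inf\eta)$, which forces $\eta\ge0$. Integrating over $x>t$, we find $\varepsilon_0\ge\rho^{-1}e^{-2\rho t}$. Now set
$$L=360/\rho,\qquad p=2\rho t\ge1,\qquad\delta=Lp=720t,\qquad\sigma_0=K_1L\sqrt p .$$
With this notation, $Le^{-p}\le360\,\varepsilon_0$.

\smallskip
\noindent\emph{Verification of $(\ref{hyp})$.} Rescaling the $X_i$ and $t$ by a common factor, we may assume that $\sigma^2+\sigma_0^2=1$. Then $K_1L\sqrt p\le1$ and $\rho\ge1$. Let $Z'\sim\gamma$ be independent of $S$, and let $Y=S+\sigma_0Z'$.

Take $f$ and $w$ as in Lemma 2, and let $\psi=\min(w,\|f''\|_\infty)$. Gaussian integration by parts gives
$$\E Yf(Y)-\E f'(Y)=\E Sf(Y)-\sigma^2\E f'(Y).$$
Apply Theorem 1 conditionally on $Z'$, with $r_*=2(1+t)$. The absolute value of this difference is then bounded by the right side of (\ref{stein}), with $Y$ in place of $S$.

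For almost all $r$ we have $U(r)\le(1+r^2)P(R>r)$. Moreover,
$$1+r^2\le1+\rho^2r^2\le3e^{\rho r/2},\qquad\psi^{[144r]}\le e^{144r/L}w\le e^{\rho r/2}w.$$
By the first part of (\ref{split}),
$$120\int_0^tU(r)\,\E\psi^{[144r]}(Y)\,dr\le\frac{360}\rho\,\E w(Y)=L\,\E w(Y).$$
By the second part, $\int_t^{r_*}U(r)\,dr\le5(1+t)^2\varepsilon_0$. As $U$ is non-increasing, this also gives $U(r_*)\le5(1+t)\varepsilon_0$. The remaining terms of (\ref{stein}) are therefore at most
$$K\varepsilon_0\big((1+t)\|f'\|_\infty+(1+t)^2\|f''\|_\infty\big).$$
Since $t\le\delta$, the hypotheses of Lemma 2 hold with $\varepsilon=K\varepsilon_0$.

\smallskip
\noindent\emph{The coupling.} The law of $Y$ is continuous, so its quantile coupling with $Z\sim\gamma$ is realized by a function of $Y$. Lemma 2 gives $\E(|Y-Z|-Kt)_+\le K\varepsilon_0$. Since $1-\sigma\le\sigma_0$,
$$|S-\sigma Z|\le|Y-Z|+\sigma_0|Z'|+\sigma_0|Z|.$$
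Finally, $\sigma_0\sqrt p=720K_1t$, and
$$\E(\sigma_0|Z|-2\sigma_0\sqrt p)_+\le\sigma_0e^{-2p}/p\le K_1Le^{-p}\le K\varepsilon_0,$$
with the same bound for $Z'$. Adding the three estimates proves (\ref{goal}).
\end{proof}

\begin{proof}[{\bf Proof of Corollaries 1 and 2.}]
By convexity, conditionally on $N$, we have $\E C(K\widehat R)\le\E C(KNR_1)$. Condition (\ref{doub}) gives $C(yx)\le\lambda y^{\log_2\lambda}C(x)$ for $y\ge1$, and (i) follows. Since $\|N\|_p\le Kp$, so does (ii).

For (iii), the subadditivity of $x^\beta$ gives $\E\exp((\widehat R/D)^\beta)\le\sum_{k\ge1}(3/4)^k=3$. The function $C_\beta(x)=(\exp(x^\beta)-e^{1/\beta})_+$ is a convex cost, and we apply Theorem 2 to $C_\beta(x/KD)$.

In Corollary 2, part (ii) and dominated convergence give
$$W_1(\mathcal L(S_n/\sigma_n),\gamma)\le K\int_0^\infty\frac{U_n(x\sigma_n)}{\sigma_n^2}\,\frac{dx}{1+x^2}\longrightarrow0 .$$
The laws thus converge weakly and have equal second moments. This implies convergence in $W_2$ (see \cite{BF}).
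\end{proof}

In the remaining proofs, $K$ may depend on the field and on the exponents, but not on $n$.

\begin{proof}[{\bf Proof of Theorem 3.}]
(i) We may assume that $\|X_0\|_q=1$. In (\ref{Ufield}) take $M=\ell^{d(\theta+1)/(q-2)}$. Then $M\ell^d=\ell^{d\theta/\tau}$, and both terms in the parentheses are $O(\ell^{-d\theta})$. By monotonicity,
$$U(r)\le KV(1+r)^{-\tau},\qquad r>0.$$
Next let $r_1=2^{d+1}V^{\theta/\tau}\ge\sqrt V$. Taking $\ell=n$ and $M=r/(2^{d+1}V)$ gives
$$U(r)\le KVr_1^{-\tau}(r/r_1)^{2-q},\qquad r>r_1,$$
where the right side is $0$ if $q=\infty$. Since $p<q$ and $\sigma_n^2\asymp V$, (\ref{defR}) yields
\begin{align*}
\E R^p&\le K\Big(\int_0^{\sqrt V}r^{p-1}(1+r)^{-\tau}dr+V\int_{\sqrt V}^{r_1}r^{p-3-\tau}dr+Vr_1^{p-2-\tau}\Big)\\
&\le K\big(1+V^{(p-\tau)/2}+V^{1+(p-2-\tau)\theta/\tau}\big),
\end{align*}
with an additional factor $\log V$ if $\tau\in\{p,p-2\}$. After division by $V^{p/2}$ and extraction of the $p$-th root, the three terms give the three exponents in (\ref{kappa}). Corollary 1(ii) concludes the proof.

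(ii) Take $M=\|X_0\|_\infty$ in (\ref{Ufield}). Then $\E R^p\le K(1+\sum_{\ell\ge1}\ell^{dp-1}u(\ell))$, and the series converges by hypothesis.
\end{proof}

\begin{proof}[{\bf Proof of Theorem 4.}]
(i) In (\ref{Ufield}) take $M=\ell^{d\theta/\alpha}$, or $M=\|X_0\|_\infty$ if $\alpha=\infty$. Then $M\ell^d\asymp\ell^{d\theta/\beta}$, and we get $P(R>r)\le Ke^{-r^\beta/K}$. So Corollary 1(iii) applies with some $D$ independent of $n$.

(ii) Let $\Delta_n=|S_n/\sigma_n-Z|$. By (i), $\|\Delta_n\|_p\le KV^{-1/2}p^{1/\beta}$ for all $p\ge1$, with $K$ independent of $p$. By Minkowski's inequality, also $\|\Delta_n\|_p\le KV^{1/2}p^{1/\alpha}+K\sqrt p$. Now $\min(x,y+z)\le\sqrt{xy}+z$, and $1/\zeta=(1/\beta+1/\alpha)/2\ge1/2$. Hence $\|\Delta_n\|_p\le Kp^{1/\zeta}$ for all $p$ and $n$.

It follows that $\sup_n\E\exp(2a\Delta_n^\zeta)<\infty$ for small $a>0$. The variables $C(\Delta_n)$ are then bounded in $L^2$, and they tend to $0$ in probability by (i). Therefore $T_c(\mu_n,\gamma)\le\E C(\Delta_n)\to0$.
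\end{proof}

\begin{proof}[{\bf Proof of Theorem 5.}]
Independent symmetric signs settle two cases. If $\kappa=1/2$, note that $S_n$ is an integer, so that $\E|S_n-\sigma_nZ|\ge\E\operatorname{dist}(\sigma_nZ,{\bf Z})\to1/4$. If $\zeta=2$, then $\beta=1$, and (ii) follows from Example 1. From now on $\kappa<1/2$ in (i), and $\zeta<2$ in (ii).

For $m\ge1$ let $k_m=2^{m^2}$ and $v_m=k_m^d$. Define
$$
\begin{array}{lll}
r_m=v_m^{\theta/\tau},&\pi_m=r_m^{-2}v_m^{-\theta}=r_m^{-2-\tau}&\text{in case (i)},\\[3pt]
r_m=v_m^{\theta/\beta},&\pi_m=r_m^{-2}\exp(-v_m^\theta)&\text{in case (ii)},
\end{array}
$$
and let $M_m=r_m/v_m\ge1$. Select each lattice cube with $k_m$ points on a side with probability $\pi_m$, all choices being independent. Let $\eta^m_j$ be the indicator that $j$ lies in a selected cube of level $m$, and put
$$X_j=\sum_{m\ge1}2^{-m}M_m(\eta^m_j-\E\eta^m_j).$$

We have $\E\eta^m_j\le\pi_mv_m$. In case (i) this gives $\|M_m\eta_0^m\|_q\le1$, so $\|X_0\|_q<\infty$. In case (ii), $X_0$ is bounded if $\alpha=\infty$. If $\alpha<\infty$, then $M_m^\alpha=v_m^\theta$, and
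$$P\big(\sup_mM_m\eta_0^m>x\big)\le\sum_{m:M_m>x}v_m^{-1}e^{-M_m^\alpha}\le Ke^{-x^\alpha}.$$
The field is stationary. It is associated, as a limit of non-decreasing functions of independent variables. Furthermore, $\Cov(\eta_0^m,\eta_j^m)$ is at most $\pi_m$ times the number of cubes of level $m$ containing both $0$ and $j$. These numbers vanish for $|j|\ge k_m$ and add up to $v_m^2$. Hence
$$u(\ell)\le\sum_{m:k_m>\ell}4^{-m}\pi_mr_m^2,$$
which is at most $\ell^{-d\theta}$ in case (i) and at most $e^{-\ell^{d\theta}}$ in case (ii). All the hypotheses are thus satisfied.

Fix $0<\epsilon<1$, let $m\to\infty$, and take $n\ge2k_m$ with $V\le r_m^{2-\epsilon}$. In case (ii) take $n=2k_m$. Then $V\pi_m\to0$ and $2^m=r_m^{o(1)}$. With probability at least $2^{-d-1}V\pi_m$, the box contains a selected cube of level $m$. On this event, level $m$ contributes at least $2^{-m}r_m(1-V\pi_m)$ to $S_n$. The other levels are independent of it, and by Chebyshev's inequality they contribute at least $-\sqrt{2Vu(0)}$ with probability at least $1/2$. So, for large $m$,
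$$P(S_n\ge2^{-m-1}r_m)\ge2^{-d-2}V\pi_m .$$
On the other hand,
$$P(\sigma_nZ\ge2^{-m-2}r_m)\le\exp\big(-r_m^{2-o(1)}/V\big)=o(\pi_m).$$
In case (ii) the last step uses $r_m^2/V\asymp v_m^{2\theta/\zeta}$ and $\zeta<2$. Every coupling therefore satisfies
\begin{equation}\label{low}
P\big(|S_n-\sigma_nZ|\ge2^{-m-2}r_m\big)\ge2^{-d-3}V\pi_m .
\end{equation}

In case (i), (\ref{low}) gives $W_p^p(\mu_n,\gamma)\ge V^{1-p/2}r_m^{p-2-\tau-o(1)}$. The choice $n=2k_m$ yields the third exponent in (\ref{kappa}). The choice $n=\lfloor r_m^{(2-\epsilon)/d}\rfloor$, with $\epsilon$ arbitrarily small, yields the second.

In case (ii), the probability in (\ref{low}) is at least $\exp(-2v_m^\theta)$ for large $m$. On that event,
$$|S_n-\sigma_nZ|\ge v_m^{\theta/\beta-o(1)},\qquad|S_n/\sigma_n-Z|\ge v_m^{\theta/\zeta-o(1)}.$$
Hence, for any $a>0$, $\beta'>\beta$ and $\zeta'>\zeta$, both $\E\exp(a|S_n-\sigma_nZ|^{\beta'})$ and $\E\exp(a|S_n/\sigma_n-Z|^{\zeta'})$ tend to infinity along $n=2k_m$, uniformly over all couplings.
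\end{proof}

\begin{thebibliography}{99}

\bibitem{AA} S. Asmussen and H. Albrecher, \emph{Ruin Probabilities}, 2nd ed., World Scientific, 2010.

\bibitem{BF} P. J. Bickel and D. A. Freedman, Some asymptotic theory for the bootstrap, \emph{Ann. Statist.} {\bf 9} (1981), 1196--1217.

\bibitem{B1} T. Birkel, Moment bounds for associated sequences, \emph{Ann. Probab.} {\bf 16} (1988), 1184--1193.

\bibitem{B2} T. Birkel, On the convergence rate in the central limit theorem for associated processes, \emph{Ann. Probab.} {\bf 16} (1988), 1685--1698.

\bibitem{Bob} S. G. Bobkov, Berry--Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances, \emph{Probab. Theory Related Fields} {\bf 170} (2018), 229--262.

\bibitem{Bul} A. V. Bulinski, Rate of convergence in the central limit theorem for fields of associated random variables, \emph{Theory Probab. Appl.} {\bf 40} (1995), 136--144.

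\bibitem{CGS} L. H. Y. Chen, L. Goldstein and Q.-M. Shao, \emph{Normal Approximation by Stein's Method}, Springer, 2011.

\bibitem{CG} J. T. Cox and G. Grimmett, Central limit theorems for associated random variables and the percolation model, \emph{Ann. Probab.} {\bf 12} (1984), 514--528.

\bibitem{DMR} J. Dedecker, F. Merlev\`ede and E. Rio, Quadratic transportation cost in the conditional central limit theorem for dependent sequences, \emph{Ann. H. Lebesgue} {\bf 6} (2023), 687--726.

\bibitem{EH} S. Ekisheva and C. Houdr\'e, Transportation distance and the central limit theorem, arXiv:math/0607089 (2006).

\bibitem{EPW} J. D. Esary, F. Proschan and D. W. Walkup, Association of random variables, with applications, \emph{Ann. Math. Statist.} {\bf 38} (1967), 1466--1474.

\bibitem{GW} L. Goldstein and N. Wiroonsri, Stein's method for positively associated random variables with applications to the Ising and voter models, bond percolation, and contact process, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 54} (2018), 385--421.

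\bibitem{HL} Y. Hafouta and J. Lepp\"anen, Optimal CLT error bounds in the second order Wasserstein metric via Stein's method for weakly dependent sequences, arXiv:2610.30352 (2026).

\bibitem{Jir} M. Jirak, Optimal Cram\'er-type moderate deviation principles, optimal transport and weak dependence, arXiv:2612.02925 (2026).

\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, An approximation of partial sums of independent RV's, and the sample DF. I, \emph{Z. Wahrsch. Verw. Gebiete} {\bf 32} (1975), 111--131.

\bibitem{LA} T. Liu and M. Austern, Wasserstein-$p$ bounds in the central limit theorem under weak dependence, arXiv:2209.09377 (2022).

\bibitem{Maj} P. Major, On the invariance principle for sums of independent identically distributed random variables, \emph{J. Multivariate Anal.} {\bf 8} (1978), 487--517.

\bibitem{New} C. M. Newman, Normal fluctuations and the FKG inequalities, \emph{Comm. Math. Phys.} {\bf 74} (1980), 119--128.

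\bibitem{Rio} E. Rio, Upper bounds for minimal distances in the central limit theorem, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 45} (2009), 802--817.

\bibitem{St} C. Stein, A bound for the error in the normal approximation to the distribution of a sum of dependent random variables, \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} {\bf 2} (1972), 583--602.

\bibitem{Tik} A. N. Tikhomirov, On the convergence rate in the central limit theorem for weakly dependent random variables, \emph{Theory Probab. Appl.} {\bf 25} (1980), 790--809.

\end{thebibliography}
\end{document}
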